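\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}
\begin{frontmatter}

\title{Tight Bounds for Emergency Vertex Cover with the Fewest Stations: Twofold Coverage on General Graphs and $k$-Fold Coverage on Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In $k$-fold Emergency Vertex Cover, budgets of minimum total are assigned to the vertices of a graph so that every edge can be reached and traversed from $k$ distinct stations. We study the worst-case ratio between the best solution with exactly $k$ stations and the unrestricted optimum. For $k=2$, Niu and Jia placed this ratio between $4/3$ and $5/3$ and left its value open. We prove that it is exactly $4/3$. The proof rests on a new lower bound for the total radius of a twofold ball cover. For every $k$, we prove that the worst-case ratio on trees is exactly $\max\{4/3,(3k-1)/(2k)\}$ and construct paths that approach it. In particular, the guarantee $4/3$ fails for every $k\ge4$. Finally, we construct unit-length graphs of arbitrarily large radius on which every twofold cover by two stations costs at least $16/15$ times the optimum, even if the two stations may be placed inside edges. For ordinary coverage, a single station is known to be optimal under either of these conditions.
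\end{abstract}

\begin{keyword}
Emergency vertex cover \sep Fault-tolerant coverage \sep Tight approximation ratio \sep Lower-bound instances \sep Ball merging
\end{keyword}
\end{frontmatter}

\section{Introduction}
\label{sec:intro}

An emergency service should remain available when one of its facilities fails. Covering models for facility location~\cite{toregas1971} meet this need by asking that each demand be served more than once~\cite{hogan1986}. When the range of a facility depends on the resources it receives, a planner can either spread the resources over many facilities or concentrate them in as few as the coverage requirement permits. The concentrated plan is easy to compute, so it is natural to ask how much more it can cost.

Angel et al.~\cite{angel2026} introduced Emergency Vertex Cover (Em-VC), in which the demands are the edges of a network. A station covers an edge if its budget pays for traveling to the edge and then along it. They showed that minimizing the total budget is NP-hard and that one station achieves ratio $4/3$, and they suggested requiring two covering stations per edge. Niu and Jia~\cite{niu2026} studied the general requirement of $k$ stations per edge. Their algorithm opens the $k$ vertices from which the whole graph is cheapest to cover, which is the best solution with exactly $k$ stations. They proved a guarantee of $2$ for all $k$ and of $5/3$ for $k=2$. They also observed that the ratio for $k=2$ is $4/3$ on a triangle, and left the gap between $4/3$ and $5/3$ open.

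We close this gap by proving that the ratio for twofold coverage is exactly $4/3$ (Theorem~\ref{thm:twofold}). The triangle is therefore a worst instance, and our contribution is the matching lower bound on the cost of every twofold cover. The main tool is a sweep that merges balls across a doubly covered shell and reduces their total radius by half the width of the shell. We delete one or both of the two largest balls and sweep the regions that remain doubly covered. Averaging over the two orders of these balls gives the sharp constant.

We then give two constructions that limit further improvement. The first concerns higher multiplicities. For every $k$, we construct paths on which the ratio approaches $\max\{4/3,(3k-1)/(2k)\}$, and we prove that no tree is worse (Theorem~\ref{thm:tree}). Thus the constant $4/3$, which holds on all graphs for $k\le2$, holds on trees exactly when $k\le3$. The second construction concerns the cause of the loss. For ordinary coverage, the loss disappears if all edges have unit length or if stations may be placed inside edges~\cite{angel2026}. For twofold coverage, a factor of $16/15$ remains under both conditions together, on graphs of arbitrarily large radius (Theorem~\ref{thm:short}).

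\section{Related work}
\label{sec:related}

The closest work is that of Niu and Jia~\cite{niu2026}. To our knowledge, their bounds are the best previous ones for the ratios considered here. We use their framework, which builds on the expanded graph and the merging argument of Angel et al.~\cite{angel2026}. Three further ideas come from~\cite{niu2026}: deleting balls from a twofold cover, saving radius when two overlapping balls are merged, and adding covered lengths along a shortest path. The saving is used there for one pair of balls, which cover a central edge. Our sweep accumulates such savings across a whole shell.

In broadcast domination, the vertices of an unweighted graph are covered by balls of minimum total radius. Merging overlapping balls is a basic operation in that setting~\cite{dunbar2006}, and it underlies the polynomial-time algorithm of Heggernes and Lokshtanov~\cite{heggernes2006}. Beaudou et al.~\cite{beaudou2019} showed that the dual multipacking bound is within a factor of two of the optimum, up to an additive constant. Rajendraprasad et al.~\cite{rajendraprasad2025} showed that hypercubes approach this factor. These results do not address a fixed coverage multiplicity.

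Bhowmick et al.~\cite{bhowmick2016} gave constant-factor approximations for covering points of a metric space several times by balls. Our question is more specific, since we seek the exact cost of using the fewest possible stations. Our lower bounds concern this restriction and are not hardness results for arbitrary algorithms.

\section{Problem formulation}
\label{sec:model}

\subsection{Response costs and multiple coverage}

Throughout, $G=(V,E)$ is a finite connected simple graph with at least one edge, positive edge lengths $w$, and shortest-path distance $d$. A solution gives each vertex $v$ a budget $p_v\ge0$, and the vertices with positive budget are its stations. Station $v$ covers the edge $e=\{r,s\}$ if $p_v$ is at least
\[
c_v(e)=\min\{d(v,r),d(v,s)\}+w(e).
\]
For $1\le k\le|V|$, a solution is a $k$-fold cover if each edge is covered by at least $k$ distinct stations. Its cost is $S=\sum_v p_v$, and $\OPT_k$ is the minimum cost of a $k$-fold cover.

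\subsection{Solutions with the fewest stations}

The full-coverage cost of $v$ is $M(v)=\max_{e\in E}c_v(e)$. In a $k$-fold cover with only $k$ stations, every station covers all edges. The cheapest such cover therefore costs
\[
U_k=\min\Bigl\{\sum_{v\in W}M(v):W\subseteq V,\ |W|=k\Bigr\},
\]
and it is the output of Algorithm~2 in~\cite{niu2026}. The worst-case ratio on a class of graphs is the supremum of $U_k/\OPT_k$ over its members with at least $k$ vertices and over all positive edge lengths.

\section{The expanded metric graph and ball merging}
\label{sec:expanded}

\subsection{Ball coverage and continuous centers}

Following~\cite{angel2026,niu2026}, replace each edge $e=\{r,s\}$ by three segments $rh_e$, $sh_e$, and $h_et_e$ of length $w(e)/2$, where $h_e$ and $t_e$ are new points. The result is a compact connected metric graph $X$. Distances between vertices of $G$ are unchanged, so we also write $d$ for the metric of $X$. The word vertex always means a vertex of $G$. Let $B(c,\rho)$ be the closed ball in $X$ with center $c$ and radius $\rho$, and let $B_v=B(v,p_v)$ be the ball of station $v$. The radius of $X$ is
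\[
C=\min_{z\in X}\max_{x\in X}d(z,x).
\]
The following facts are from~\cite[Lemmas~1 and~4]{niu2026}. We include the short proof.

\begin{lemma}[Ball coverage and rounding]
\label{lem:basic}
If station $v$ covers $e$, then $B_v$ contains the three segments of $e$. Every vertex $v$ satisfies $M(v)=\max_{x\in X}d(v,x)$. Moreover, some edge $e_0$ satisfies
\[
U_2\le 2C+w(e_0).
\]
\end{lemma}

\begin{proof}
The three segments of $e$ lie within distance $w(e)$ of either endpoint, and $d(v,t_e)=c_v(e)$. This gives the first two claims.

Let $z$ attain the minimum defining $C$, and suppose it lies on a segment of $e_0=\{r,s\}$. If $z$ lies on $h_{e_0}t_{e_0}$, we may replace it by $h_{e_0}$. Indeed, this does not increase the distance to any point off that segment, and points on the segment are within $w(e_0)/2\le d(z,r)$ of $h_{e_0}$. Now $d(r,z)+d(s,z)\le w(e_0)$, so $U_2\le M(r)+M(s)\le2C+w(e_0)$.
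\end{proof}

A \emph{family} is a finite indexed collection of closed balls with specified centers and radii. Its total radius is denoted by $R(\mathcal F)$. It covers a set \emph{twice} if every point of the set lies in at least two members. By Lemma~\ref{lem:basic}, the station balls of a twofold cover form a family that covers $X$ twice.

We use three elementary observations. The set of points covered twice by a family is closed. If a family covers a connected set and every member meets that set, then its intersection graph is connected. A ball of radius $r$ covers length at most $2r$ of any shortest path.

\subsection{Merging with a saving}

To \emph{merge} some members of a family is to replace them by one ball that contains them all. Covered points remain covered. A point covered twice remains covered twice provided that it lies in at most one of the merged members.

\begin{lemma}[Saving from an overlap]
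\label{lem:merge}
Let $x\in B(c,\rho)\cap B(c',r)$ and
\[
0\le\sigma\le\min\{\rho-d(c,x),\,2r\}.
\]
The two balls can be merged into a ball of radius $\rho+r-\sigma/2$ whose center $c^*$ satisfies $d(c,c^*)\le r-\sigma/2$.
\end{lemma}

\begin{proof}
We have $d(c,c')\le\rho-\sigma+r$. Take $c^*$ on a shortest path from $c$ to $c'$, at distance $\min\{r-\sigma/2,d(c,c')\}$ from $c$. The new ball contains $B(c,\rho)$. Also, either $c^*=c'$ or $d(c^*,c')\le\rho-\sigma/2$. Since $\rho\ge\sigma$, the new ball contains $B(c',r)$ in both cases.
\end{proof}

Repeated use of the case $\sigma=0$ gives the merging bound of~\cite{angel2026,niu2026}.

\begin{corollary}
\label{cor:merge}
Balls whose intersection graph is connected can be merged into one ball whose radius is the sum of their radii. In particular, $C\le R(\mathcal F)$ for every family $\mathcal F$ that covers $X$.
\end{corollary}

\subsection{Sweeping a doubly covered shell}

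For $y\in X$ and $0\le\alpha\le\beta$, define the shell
\[
Z(y;\alpha,\beta)=\{x\in X:\alpha<d(y,x)<\beta\}.
\]
The next lemma moves the outer boundary of a doubly covered shell inward. Each step gives up width $\sigma$ and saves radius $\sigma/2$.

\begin{lemma}[Sweep]
\label{lem:sweep}
Let $\mathcal F$ cover $X$ and cover $Z(y;\alpha,\beta)$ twice. Let $B=B(c,\rho)$ be a member of $\mathcal F$, and suppose all other members have radius at most $P$, where $P>0$. Assume one of the following:
\begin{enumerate}
\item[(i)] $d(y,c)\ge\beta$ and $\rho\ge P$;
\item[(ii)] $B$ contains a point $q$ with $d(y,q)\ge\beta+2P$.
\end{enumerate}
Then $B$ can be merged with a set of other members, possibly empty, so that the total radius decreases by at least $(\beta-\alpha)/2$. If $B$ meets $B(y,\beta)$, all these other members can be chosen to meet $B(y,\beta)$.
\end{lemma}

\begin{proof}
There is nothing to prove if $\beta=\alpha$, so let $\beta>\alpha$. We use induction on $|\mathcal F|$. Each case below finds a second member of $\mathcal F$, so the hypotheses cannot hold when $|\mathcal F|=1$.

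\medskip
\noindent\textit{Case 1: $B$ does not meet $B(y,\beta)$.}
Then $d(y,c)>\beta+\rho$. Since $y\notin B$ and $X$ is connected, another member meets $B$. Merge the two by Lemma~\ref{lem:merge} with $\sigma=0$. The shell misses $B$, so it is still covered twice. Condition (ii) is preserved. Condition (i) is also preserved, because the radius does not decrease and the center moves by at most $P\le\rho$. Apply the induction hypothesis to the new family and the merged ball.

\medskip
\noindent\textit{Case 2: $B$ meets $B(y,\beta)$.}
We choose a point $x\in B$ with $d(y,x)=\beta$ as follows, and put $\delta=\rho-d(c,x)\ge0$.
\begin{enumerate}
\item[(a)] If $d(y,c)\ge\beta$, take $x$ on a shortest path from $y$ to $c$. Then $d(y,c)-\rho=\beta-\delta$, so every point of $B$ has distance at least $\beta-\delta$ from $y$.
\item[(b)] If $d(y,c)<\beta$, then (ii) holds. Take $x$ on a shortest path from $c$ to $q$, which is possible by continuity. Then $\delta\ge d(x,q)\ge2P$.
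\end{enumerate}
A shortest path from $y$ to $x$ shows that $x$ lies in the closure of the shell. Hence $x$ lies in another member $B'$, of radius $r\le P$. Set $\sigma=\min\{\delta,2r\}$. We claim that
\begin{equation}
\label{eq:overlap}
d(y,z)\ge\beta-\sigma\qquad\text{for all }z\in B\cap B'.
\end{equation}
If $\sigma=2r$, this follows from $x,z\in B'$. Otherwise $\sigma=\delta<2r\le2P$, so $x$ was chosen by (a), which gives the claim.

Merge $B$ and $B'$ by Lemma~\ref{lem:merge}, saving $\sigma/2$. If $\sigma\ge\beta-\alpha$, we are done. Otherwise let $\beta'=\beta-\sigma>\alpha$. By~\eqref{eq:overlap}, the new family covers $Z(y;\alpha,\beta')$ twice. The merged ball contains $B(x,\sigma)$, so it meets $B(y,\beta')$. Condition (ii) is preserved with the same point $q$.

Suppose instead that (i) holds. Then $x$ was chosen by (a), and the new radius is at least $\rho\ge P$. If $\sigma=2r$, the center does not move. If $\sigma=\delta$, the new center $c^*$ satisfies
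\[
d(y,c^*)\ge d(y,c)-r=\beta-\sigma+\rho-r\ge\beta'.
\]
Thus (i) is preserved with $\beta'$ in place of $\beta$.

The induction hypothesis saves a further $(\beta'-\alpha)/2$, using only members that meet $B(y,\beta')$. The total saving is at least $(\beta-\alpha)/2$, and $B'$ meets $B(y,\beta)$ at $x$.
\end{proof}

\section{The exact ratio for twofold coverage}
\label{sec:twofold}

Fix a twofold cover of cost $S$. Let $u_1,u_2$ be two stations with the largest budgets, and denote these budgets by $h_1\ge h_2$. Put
\[
\Delta=2S-2C.
\]
By Corollary~\ref{cor:merge}, if deletions and merges reduce the total radius by $a$ and leave a cover of $X$, then $\Delta\ge2a$. Our goal is the bound $\Delta\ge U_2/2+h_2$. In the next two lemmas, $(s,t)$ is either of the ordered pairs $(u_1,u_2)$ and $(u_2,u_1)$. For both orders, every station other than $s$ and $t$ has budget at most $p_t$.

\subsection{Deleting both of the largest balls}

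\begin{lemma}
\label{lem:disjoint}
If no edge is covered by both $s$ and $t$, then
\[
\Delta\ge M(s)+p_s.
\]
\end{lemma}

\begin{proof}
Let $\mathcal F$ consist of the station balls other than $B_s$ and $B_t$, and put $P=p_t$. Every edge has a covering station outside $\{s,t\}$, so $\mathcal F$ covers $X$. It covers $X\setminus(B_s\cup B_t)$ twice, and its radii are at most $P$. The two deletions give $\Delta\ge2p_s+2P$, so we may assume $M(s)>p_s+2P$.

We will sweep one shell on each side of $B_t$. Choose $y$ with $d(s,y)=M(s)$. Let $\lambda$ be the number in $[p_s,M(s)-2P]$ nearest to $d(s,t)-P$, and set
\[
\lambda'=M(s)-2P-\lambda,\qquad
Z=Z(s;p_s,\lambda),\qquad Z'=Z(y;0,\lambda').
\]
The triangle inequality gives
\begin{equation}
\label{eq:gap}
d(s,z)>\lambda+2P\qquad\text{for all }z\in Z'.
\end{equation}
Both shells therefore miss $B_s$. If $Z$ is nonempty, then $\lambda>p_s$, so $\lambda\le d(s,t)-P$ and $Z$ misses $B_t$. If $Z'$ is nonempty, then $\lambda<M(s)-2P$, so $\lambda\ge d(s,t)-P$ and $Z'$ misses $B_t$ by~\eqref{eq:gap}. Hence $\mathcal F$ covers both shells twice.

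Let $K=B(s,\lambda)\supseteq Z$ and $K'=B(y,\lambda')\supseteq Z'$. In the connected intersection graph of $\mathcal F$, take a path with the fewest members among those that start at a ball meeting $K$ and end at a ball meeting $K'$. Only its first member meets $K$, and only its last member meets $K'$. Merge its members into a ball $B$ by Corollary~\ref{cor:merge}. The total radius is unchanged, and both shells are still covered twice. Since $B$ meets $K'$, it contains a point at distance at least $\lambda+2P$ from $s$. Since it meets $K$, it contains a point at distance at least $\lambda'+2P$ from $y$.

Apply Lemma~\ref{lem:sweep}(ii) to $B$ and $Z$, saving at least $(\lambda-p_s)/2$. The members merged with $B$ meet $K$ and have radius at most $P$, so they miss $Z'$ by~\eqref{eq:gap}. Thus $Z'$ is still covered twice. Apply Lemma~\ref{lem:sweep}(ii) to the merged ball and $Z'$, saving at least $\lambda'/2$. Altogether,
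\[
\Delta\ge2p_s+2P+(\lambda-p_s)+\lambda'=M(s)+p_s.
\qedhere
\]
\end{proof}

\subsection{Deleting one of the largest balls}

\begin{lemma}
\label{lem:common}
For every vertex $x\in B_s\cap B_t$,
\[
\Delta\ge\min\bigl\{M(s)+p_s,\ M(x)+2p_s+p_t-2h_1\bigr\}.
\]
\end{lemma}

\begin{proof}
Let $\mathcal F$ consist of the station balls other than $B_s$. It covers $X$ and covers $X\setminus B_s$ twice. Put $\beta=M(s)-p_s$, so that the first term of the minimum is $2p_s+\beta$. The deletion gives $\Delta\ge2p_s$, so we may assume $\beta>0$. Choose $y$ with $d(s,y)=M(s)$, and let
\[
Y=\{z\in X:d(y,z)<\beta\}.
\]
This set misses $B_s$, so $\mathcal F$ covers it twice.

\medskip
\noindent\textit{Case 1: $t\notin Y$.}
Lemma~\ref{lem:sweep}(i) applies to $B_t$ and $Z(y;0,\beta)$ with $P=p_t$. It gives $\Delta\ge2p_s+\beta$.

\medskip
\noindent\textit{Case 2: $t\in Y$.}
We first obtain a saving near $t$ that preserves double coverage outside $B_t$. Let $\mathcal G$ consist of the members of $\mathcal F$, other than $B_t$, that meet $Y$. They cover the connected set $Y$, so their intersection graph is connected. The set $Y$ contains a half-open subpath of length $\beta$ of a shortest path from $y$ to $s$. Hence $2R(\mathcal G)\ge\beta$.

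List the members of $\mathcal G$ as $D_1,D_2,\ldots$, with radii $r_1,r_2,\ldots$, so that $t\in D_1$ and every later ball meets an earlier one. Put $\sigma=\min\{\beta,p_t\}$, and let $j$ be the first index with
\[
2(r_1+\cdots+r_j)\ge\sigma.
\]
Every point of $D_1\cup\cdots\cup D_{j-1}$ is within distance $2(r_1+\cdots+r_{j-1})<p_t$ of $t$. These $j-1$ balls therefore lie in $B_t$.

Merge $D_1,\ldots,D_j$ into a ball of radius $r_1+\cdots+r_j$. Then merge $B_t$ with this ball by Lemma~\ref{lem:merge}, using the common point $t$, to save $\sigma/2$. Call the resulting ball $B$ and the resulting family $\mathcal F'$. A point outside $B_t$ lies in at most one of $B_t,D_1,\ldots,D_j$. Hence $\mathcal F'$ covers $X$ and covers $X\setminus(B_s\cup B_t)$ twice.

If $\sigma=\beta$, we already have $\Delta\ge2p_s+\beta$. Otherwise $\sigma=p_t$ and $\Delta\ge2p_s+p_t$. Put $\beta'=M(x)-2h_1$. If $\beta'\le0$, the lemma follows. If $\beta'>0$, choose $y'$ with $d(x,y')=M(x)$. Since $x\in B_s\cap B_t$, we have $B_s\cup B_t\subseteq B(x,2h_1)$. The shell $Z(y';0,\beta')$ misses $B(x,2h_1)$, so $\mathcal F'$ covers it twice. Lemma~\ref{lem:sweep}(ii) applies to $B$ and this shell with $P=h_1$ and $q=x$. Therefore
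\[
\Delta\ge2p_s+p_t+\beta'=M(x)+2p_s+p_t-2h_1.
\qedhere
\]
\end{proof}

\subsection{Combining the two orders}

\begin{lemma}[Cost of a twofold cover]
\label{lem:delta}
\[
\Delta\ge\frac{U_2}{2}+h_2.
\]
\end{lemma}

\begin{proof}
Recall that $M(v)+M(v')\ge U_2$ for distinct vertices $v,v'$. If no edge is covered by both $u_1$ and $u_2$, apply Lemma~\ref{lem:disjoint} in both orders and add:
\[
2\Delta\ge M(u_1)+M(u_2)+h_1+h_2\ge U_2+2h_2.
\]

Now suppose both stations cover an edge $e$. Its endpoints lie in $B_{u_1}\cap B_{u_2}$, and one endpoint $x$ has $M(x)\ge U_2/2$. Lemma~\ref{lem:common} with $(s,t)=(u_1,u_2)$ gives
\[
\Delta\ge\min\{M(u_1)+h_1,\ M(x)+h_2\}.
\]
If the second term is the minimum, we are done. We may thus assume
\begin{equation}
\label{eq:first}
\Delta\ge M(u_1)+h_1.
\end{equation}
Let $x'$ be an endpoint of $e$ different from $u_1$. Lemma~\ref{lem:common} with $(s,t)=(u_2,u_1)$ gives
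\[
\Delta\ge\min\{M(u_2)+h_2,\ M(x')+2h_2-h_1\}.
\]
Since $h_2\ge2h_2-h_1$, some vertex $v\ne u_1$ satisfies
\begin{equation}
\label{eq:second}
\Delta\ge M(v)+2h_2-h_1.
\end{equation}
Adding~\eqref{eq:first} and~\eqref{eq:second} yields $2\Delta\ge M(u_1)+M(v)+2h_2\ge U_2+2h_2$.
\end{proof}

\begin{theorem}[Exact ratio for twofold coverage]
\label{thm:twofold}
Every connected graph with at least one edge and positive edge lengths satisfies
\[
U_2\le\frac43\OPT_2,
\]
and the constant $4/3$ is best possible.
\end{theorem}

\begin{proof}
Take $S=\OPT_2$. The edge $e_0$ of Lemma~\ref{lem:basic} is covered by two stations, each with budget at least $w(e_0)$. Hence $w(e_0)\le h_2$, and Lemma~\ref{lem:delta} gives
\[
U_2\le2C+h_2=2S-\Delta+h_2\le2S-\frac{U_2}{2}.
\]
This is the stated inequality. Equality holds on the unit triangle of~\cite{niu2026}, where $U_2=4$ and three budgets equal to $1$ form a twofold cover.
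\end{proof}

The theorem also determines the least possible price of a backup station for every edge.

\begin{corollary}
\label{cor:backup}
Every instance satisfies $\OPT_2\ge\frac32\OPT_1$, with equality on the unit triangle.
\end{corollary}

\begin{proof}
We have $\OPT_2\ge\frac34U_2\ge\frac32U_1\ge\frac32\OPT_1$. On the triangle, a station needs budget $1$ to cover any edge and budget $2$ to cover all three. Thus $\OPT_1=2$ and $\OPT_2=3$.
\end{proof}

\section{The exact ratio on trees for every multiplicity}
\label{sec:trees}

In this section we regard a tree as a union of segments, without the pendant segments of $X$. The response cost $c_v(e)$ is then the distance from $v$ to the farther endpoint of $e$, and $M(v)$ is the largest distance from $v$ to a vertex.

\subsection{Lower-bound instances on paths}

\begin{lemma}
\label{lem:paths}
For every $k\ge1$, the worst-case ratio on paths is at least $\max\{4/3,(3k-1)/(2k)\}$.
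\end{lemma}

\begin{proof}
Let $\theta\in\{0,1/3\}$ and $0<\varepsilon<1/(3k)$. Place vertices on the real line at $-1$, $\theta$, $1$, and
\[
a_i=-\frac{1-\theta}{2}-i\varepsilon,\qquad
b_i=\frac{1+\theta}{2}+i\varepsilon,\qquad 0\le i<k.
\]
Join consecutive vertices by edges whose lengths are their distances on the line. The points $a_0$ and $b_0$ are the midpoints of $[-1,\theta]$ and $[\theta,1]$. With budget $(1+\theta)/2+k\varepsilon$, each $a_i$ covers all edges in the first interval. With budget $(1-\theta)/2+k\varepsilon$, each $b_i$ covers all edges in the second. Hence $\OPT_k\le k+2k^2\varepsilon$.

The vertex at position $v$ has $M(v)=1+|v|$. Every vertex other than $\theta$ satisfies $|v|\ge(1-\theta)/2\ge\theta$, so
\[
U_k\ge k+\theta+(k-1)\frac{1-\theta}{2}.
\]
The right-hand side is $4k/3$ for $\theta=1/3$ and $(3k-1)/2$ for $\theta=0$. Let $\varepsilon$ tend to zero.
\end{proof}

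\subsection{A matching upper bound}

\begin{theorem}[Exact ratio on trees]
\label{thm:tree}
For every $k\ge1$, the worst-case ratio $U_k/\OPT_k$ on trees, and also on paths, is
\[
\max\left\{\frac43,\ \frac{3k-1}{2k}\right\}.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:paths}, it remains to prove the upper bound for trees. Consider a $k$-fold cover of cost $S$. Identify a longest path $Q$ with $[-L,L]$, and let $z$ be its midpoint. Every vertex is within distance $L$ of $z$, since otherwise there would be a longer path. Thus $M(v)\le L+d(v,z)$ for all $v$.

Choose an edge $e$ of $Q$ containing $z$. After a reflection, its endpoints are $-\theta'$ and $\theta$, where $0\le\theta\le\theta'$. Let $v_1,\ldots,v_k$ be distinct stations covering $e$, with budgets $p_1,\ldots,p_k$, and put $x_i=d(v_i,z)$.

The path from $v_i$ to the farther endpoint of $e$ contains $z$, so $p_i\ge x_i+\theta$. The path from $v_i$ to the end of $Q$ beyond that endpoint also contains $z$. The ball of $v_i$ therefore covers length at most $p_i-x_i$ on that half of $Q$, and at most $L$ on the other half. Its total covered length is at most
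\[
L+p_i-x_i\le2p_i+(L-\theta)-2x_i.
\]
Let $I\subseteq\{1,\ldots,k\}$. Use this estimate for the stations $v_i$ with $i\in I$, and use twice the budget for every other station. The covered lengths add up to at least $2kL$, so
\begin{equation}
\label{eq:tree}
kL+\sum_{i\in I}x_i\le S+|I|\,\frac{L-\theta}{2}.
\end{equation}
In particular, $I=\varnothing$ gives $kL\le S$.

We compare two choices of $k$ full-coverage stations. The first is $v_1,\ldots,v_k$. The second is the vertex at $\theta$ together with $k-1$ of the $v_i$ different from it. By~\eqref{eq:tree},
\[
U_k-S\le\min\left\{k\,\frac{L-\theta}{2},\ \theta+(k-1)\frac{L-\theta}{2}\right\}.
\]
For $\theta\ge L/3$, the first term is at most $kL/3$. The second term is affine in $\theta$, with value $(k-1)L/2$ at $\theta=0$ and value $kL/3$ at $\theta=L/3$. Consequently,
\[
U_k-S\le\max\left\{\frac13,\frac{k-1}{2k}\right\}kL
\le\max\left\{\frac13,\frac{k-1}{2k}\right\}S.
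\]
Taking $S=\OPT_k$ completes the proof.
\end{proof}

For $k=1$, the upper bound is a special case of the guarantee in~\cite{angel2026}. The ratio equals $4/3$ for $k\le3$ and $11/8$ for $k=4$, and it then increases to $3/2$.

\section{A lower-bound instance with short edges}
\label{sec:short}

The triangle and the paths above each contain an edge whose length is comparable to the radius. For ordinary coverage, long edges are the only cause of loss, because $C\le\OPT_1$ and rounding a center costs at most half an edge length. The analogous inequality for twofold coverage would be $2C\le\OPT_2$. We show that it fails by a constant factor, however short the edges are relative to the radius.

\subsection{The construction}

Take three terminals $v_1,v_2,v_3$. Table~\ref{tab:gadgets} defines three gadgets $\Gamma_1,\Gamma_2,\Gamma_3$ attached to them. Let $H$ consist of \emph{two} copies of each gadget, where the six copies share only terminals. This is a connected simple graph with $23$ vertices.

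\begin{table}[ht]
\centering
\small
\begin{tabular}{cccll}
\hline
Gadget & Edge & Length & Whole edge & Parts of the edge\\
\hline
$\Gamma_1$ & $v_1a_1$ & 4 & $v_1,v_2$ & \\
 & $v_2a_1$ & 1 & $v_1,v_2$ & \\
 & $a_1a_2$ & 3 & $v_2$ & $v_1$: first 2, \ $v_3$: last 1\\
 & $a_2a_3$ & 2 & $v_3$ & $v_2$: first 1, \ $v_1$: last 1\\
 & $a_3v_3$ & 1 & $v_1,v_3$ & \\
 & $a_3a_4$ & 4 & $v_1$ & $v_3$: first 3, \ $v_2$: last 1\\
 & $v_1a_4$ & 1 & $v_1,v_2$ & \\
 & $v_2a_4$ & 4 & $v_1,v_2$ & \\
 & $a_2y_1$ & 1 & $v_2,v_3$ & \\
\hline
$\Gamma_2$ & $v_1b_1$ & 1 & $v_1,v_2$ & \\
 & $v_2b_1$ & 4 & $v_1,v_2$ & \\
 & $b_1b_2$ & 3 & $v_1$ & $v_2$: first 1, \ $v_3$: last 2\\
 & $b_2v_3$ & 2 & $v_1,v_3$ & \\
 & $b_2y_2$ & 2 & $v_1,v_3$ & \\
\hline
$\Gamma_3$ & $v_1g$ & 3 & $v_1,v_2$ & \\
 & $v_2g$ & 2 & $v_1,v_2$ & \\
 & $gy_3$ & 3 & $v_1,v_2$ & \\
\hline
\end{tabular}
\caption{The three gadgets. The last two columns refer to balls of radii $6,5,4$ centered at $v_1,v_2,v_3$, with edges regarded as segments. They list balls that contain the whole edge, or its first or last part of the stated length.}
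\label{tab:gadgets}
\end{table}

In either copy, the distances from each vertex to $(v_1,v_2,v_3)$ are
\[
\begin{array}{lll}
v_1:(0,5,6), & v_2:(5,0,7), & v_3:(6,7,0),\\
a_1:(4,1,6), & a_2:(7,4,3), & a_3:(5,6,1),\\
a_4,b_1:(1,4,5), & b_2:(4,7,2), & g:(3,2,9),\\
y_1:(8,5,4), & y_2:(6,9,4), & y_3:(6,5,12).
\end{array}
\]
To verify these values, note that each coordinate changes along an edge by at most its length. In addition, every vertex other than $v_i$ has an edge along which the $i$th coordinate decreases by the full length.

On an edge $rs$ of length $\ell$, the point at distance $\tau$ from $r$ has distance $\min\{d(v_i,r)+\tau,\ d(v_i,s)+\ell-\tau\}$ from $v_i$. This gives the last two columns of Table~\ref{tab:gadgets}. They show that every point on an edge of $H$ lies in at least two of the balls of radii $6,5,4$ centered at $v_1,v_2,v_3$.

\subsection{Comparing two and three stations}

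For a positive integer $N$, let $G_N$ be obtained from $H$ by replacing each edge of length $\ell$ with a path of $N\ell$ unit edges.

\begin{theorem}[A gap with short edges]
\label{thm:short}
For every $N\ge1$, the unit-length graph $G_N$ satisfies $\OPT_2\le15N$ and $C\ge8N$. Consequently,
\[
U_2\ge2C\ge\frac{16}{15}\OPT_2.
\]
A twofold cover by two stations costs at least $16N$ even if the stations may be placed inside edges.
\end{theorem}

\begin{proof}
Give the terminals budgets $6N,5N,4N$. The midpoint of each unit edge $e$ lies in at least two of their balls. Its distance from $v_i$ is $c_{v_i}(e)-1/2$. Response costs and budgets are integers, so these two stations cover $e$. Thus $\OPT_2\le15N$.

Now let $z$ be any point of the expanded graph of $G_N$. The terminal distances are $5N$, $6N$, and $7N$. By the triangle inequality, at most one of
\[
d(z,v_1)\ge2N,\qquad d(z,v_2)\ge3N,\qquad d(z,v_3)\ge4N
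\]
can fail. Choose $i$ so that the inequalities for the two terminals other than $v_i$ hold. Choose a copy of $\Gamma_i$ in which $z$ is not a nonterminal point. Every path from $z$ to the vertex $y_i$ of this copy contains a terminal. Hence
\[
\frac{d(z,y_i)}{N}\ge
\begin{cases}
\min\{0+8,\ 3+5,\ 4+4\}, & i=1,\\
\min\{2+6,\ 0+9,\ 4+4\}, & i=2,\\
\min\{2+6,\ 3+5,\ 0+12\}, & i=3.
\end{cases}
\]
Each minimum is $8$, so $C\ge8N$. Since $M(v)\ge C$ for all vertices $v$, we obtain $U_2\ge2C$. Finally, if only two stations are used, each must reach every vertex. The same estimate shows that each needs budget at least $8N$, wherever it is placed.
\end{proof}

\section{Conclusion and future directions}
\label{sec:conclusion}

The best two-station solution for twofold Em-VC has worst-case ratio exactly $4/3$. On trees, the best $k$-station solution for $k$-fold coverage has worst-case ratio exactly $\max\{4/3,(3k-1)/(2k)\}$. On general graphs, the guarantee $4/3$ therefore holds for $k\le2$ and fails for $k\ge4$. We have not decided whether it holds for $k=3$, where a counterexample would have to contain a cycle. We have also not determined the limiting twofold ratio on unit-length graphs of growing radius. Theorems~\ref{thm:twofold} and~\ref{thm:short} place it in $[16/15,4/3]$.

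\end{document}
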